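# The Price of Uniform Stability in Non-Euclidean Empirical Risk Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many gradients of a smooth convex empirical risk an algorithm needs in order to be uniformly stable, or merely to generalize. Attia and Koren (2022) showed that in Euclidean geometry stability costs only logarithmic factors, and asked whether their conversion extends to other norms. We show that in general the cost is polynomial. On the $\ell_p$ ball, $1<p\le2$, the Frank–Wolfe method has training error $O(1/T)$ uniformly in $p$. We prove that every full-batch method, randomized or not, has worst-case excess risk $\tilde\Omega(\min\{1,1/((p-1)T^2)\})$, and that every such method with a smaller training error has uniform stability $\Omega(1)$. The rate is tight up to logarithmic factors. For $T$ up to nearly $\log d$, we prove the same stability bound with $\log d$ in place of $1/(p-1)$, for all full-batch methods on the spectrahedron and for symmetric ones on the simplex.

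## 1 Introduction

Let $\ell(\cdot;z)$ be a smooth convex loss on a convex set $\mathcal X$, and let $S=(z_1,\dots,z_n)$ be drawn i.i.d. from a distribution $\mathcal D$. A *full-batch* algorithm $A$ evaluates the empirical risk $F_S(v)=\frac1n\sum_i\ell(v;z_i)$ and its gradient at $T$ points. It is judged by the population risk $F(v)=\mathbb E_{z\sim\mathcal D}\,\ell(v;z)$, and its excess risk satisfies

$$\mathbb E F(A(S))-\min F\le\underbrace{\mathbb E[F(A(S))-F_S(A(S))]}_{\text{generalization}}+\underbrace{\mathbb E[F_S(A(S))-\min F_S]}_{\text{optimization}}.$$

Uniform stability (Bousquet and Elisseeff, 2002) bounds the first term. Attia and Koren (2022) proved that in Euclidean geometry it hardly affects the second: a smooth optimization method can be converted into a stable one with the same rate, up to logarithms. They left open a conversion for general norms. For those they gave a stable variant of Mirror Descent, with rate $\tilde O(1/((p-1)T))$ on the $\ell_p$ ball and $\tilde O((\log d)/T)$ on the simplex.

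The factors $1/(p-1)$ and $\log d$ are the ranges of the regularizers, and optimization alone does not need them. The Frank–Wolfe method has error $O(1/T)$ on the unit ball of every norm (Jaggi, 2013). Statistical lower bounds force these factors into the trade-off between stability and accuracy, but they become vacuous as $n$ grows. They leave room for an algorithm that is as fast as Frank–Wolfe and pays for the geometry only in samples. We ask whether such an algorithm exists.

### 1.1 Contributions

Write $q=p/(p-1)$. The notation $\tilde O,\tilde\Omega$ hides powers of $\log n$, $\log T$, $\log q$ and $\log\log d$. It never hides $q$ or $\log d$.

**A tight lower bound in $\ell_p$ geometry.** Our main result, stated formally in Theorem 5, covers every full-batch method, stable or not.

**Theorem 1 (informal).** *For smooth, Lipschitz, convex losses on the $\ell_p$ ball, $1<p\le2$, every randomized full-batch algorithm with $T$ queries has worst-case excess risk $\tilde\Omega(\min\{1,q/T^2\})$. If its optimization error is below this bound, its uniform stability is $\Omega(1)$.*

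Accelerating the regularization scheme of Attia and Koren gives error $\tilde O(q/T^2)$ with stability $O(T^2/n)$ (Section 2.2). So for small $\epsilon$ and a polynomial sample size $n\gtrsim q/\epsilon^2$, test error $\epsilon$ takes $\tilde\Theta(\sqrt{q/\epsilon})$ queries, while training error $\epsilon$ takes $O(1/\epsilon)$.

It follows that no full-batch conversion preserves convergence rates up to logarithms uniformly over norms. This holds even if the stability may exceed $1/n$ by an arbitrary fixed polynomial in $q$ and $T$.

**The factor $\log d$.** A smaller version of the construction works in a given dimension (Theorem 12).

**Theorem 2 (informal).** *Let $T$ be at most $\log d$, up to logarithmic factors. On the spectrahedron, every randomized full-batch algorithm with uniform stability $1/10$ has optimization error $\tilde\Omega(\min\{1,(\log d)/T^2\})$. The same holds on the simplex for algorithms that treat the coordinates symmetrically.*

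**Examples.**

- *Frank–Wolfe overfits.* Take $q=T^2$ and $n=T^4$. Regularized risk minimization has excess risk $O(1/T)$, and $T$ Frank–Wolfe steps give training error $O(1/T)$. Yet every $T$-query method has worst-case excess risk $1/\mathrm{polylog}(T)$. Excess risk $O(1/T)$ takes $\tilde\Theta(T^{3/2})$ queries.
- *Some restriction is needed on the simplex.* The private Frank–Wolfe method of Talwar et al. (2015) picks random vertices. It is $1/10$-stable for a small constant privacy parameter and has error $\tilde O(1/T+\sqrt T(\log d)/n)$. Theorem 2 shows that it has no analogue on the spectrahedron.

**Open problems.** We do not know whether the simplex bound holds for deterministic algorithms that break symmetry. Our logarithmic factors are not tight. The dimension in Theorem 1 is doubly exponential, and it would be interesting to reduce it.

### 1.2 Related work

Gradient descent is stable on smooth convex losses (Hardt et al., 2016), while Nesterov's method is exponentially unstable (Attia and Koren, 2021). Mirror Descent steps can expand distances (Asi et al., 2021) and can be exponentially sensitive to initialization (Vansover-Hager et al., 2026). These results concern particular methods. The trade-offs of Chen et al. (2018), and of Epasto et al. (2020) for soft-max functions, apply to all methods but do not charge for queries.

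Diakonikolas and Guzmán (2021) gave the accelerated method behind the matching upper bound. Vary et al. (2024) gave a black-box conversion in $\ell_p$ geometry with constants that depend on $p$. Theorem 1 shows that a loss depending on $p$ is unavoidable for some base algorithms.

The closest lower bound is that of Amir et al. (2021), who showed that all full-batch methods generalize slowly on *non-smooth* Euclidean losses. For smooth Euclidean losses, the conversion of Attia and Koren makes the gap between training and test rates at most logarithmic. To our knowledge, no polynomial gap valid for all full-batch methods was known for smooth losses.

We borrow several devices:

- maxima of shifted linear functions and their smoothing (Nemirovski and Yudin, 1983; Nesterov, 2005; Guzmán and Nemirovski, 2015);
- random embeddings (Woodworth and Srebro, 2016);
- a penalty that vanishes on the sample (Shalev-Shwartz et al., 2009; Feldman, 2016);
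- a maximum over all possible samples (Schliserman et al., 2025).

Lemma 8 is in the spirit of fingerprinting arguments (Bun et al., 2014). The new ingredient is a smooth convex function that doubles a discrepancy between samples at each of logarithmically many stages, whatever the algorithm does.

## 2 Preliminaries

### 2.1 Smooth convex optimization

A function is $H$-smooth if $\|\nabla f(v)-\nabla f(v')\|_*\le H\|v-v'\|$. A loss is *standard* if every $\ell(\cdot;z)$ is convex, $1$-Lipschitz and $1$-smooth. For $1<\nu\le2$, the function $\frac12\|\cdot\|_\nu^2$ is $(\nu-1)$-strongly convex with respect to $\|\cdot\|_\nu$ (Ball et al., 1994), and its gradient at $y$ has dual norm $\|y\|_\nu$.

A *$T$-query algorithm* adaptively chooses $v_1,\dots,v_T\in\mathcal X$, receives $F_S(v_t)$ and $\nabla F_S(v_t)$, and outputs $A(S)=v_{T+1}\in\mathcal X$. It may be randomized, and it may know $\ell$, $n$ and $T$. Its *optimization error* is $\sup_S\{\mathbb EF_S(A(S))-\min_{\mathcal X}F_S\}$.

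### 2.2 Algorithmic stability

**Definition (uniform stability).** An algorithm $A$ is $\gamma$-uniformly stable if $|\mathbb E\ell(A(S);z)-\mathbb E\ell(A(S');z)|\le\gamma$ for all $z$ and all $S,S'$ that differ in one example.

The following upper bound is known. Let $R$ be $1$-strongly convex with $0\le R\le D^2$ on $\mathcal X$, and let $\mu\in(0,1]$. A $\xi$-minimizer of $F_S+\mu R$ can be found with $O(\mu^{-1/2}\log(2+D^2/\xi))$ queries (Diakonikolas and Guzmán, 2021, Theorem 2.3).

Take $\xi=\min\{\mu D^2,1/(\mu n^2)\}$. The optimization error is then at most $2\mu D^2$. The output lies within $\sqrt2/(\mu n)$ of the exact minimizer, which moves by at most $4/(\mu n)$ when one example changes (Attia and Koren, 2022). So the stability is $O(1/(\mu n))$. Tuning $\mu$ gives error $\tilde O(D^2/T^2)$ with stability $O(T^2/n)$, or excess risk $\tilde O(D^2/T^2+D/\sqrt n)$. Here $D^2=O(q)$ on the $\ell_p$ ball, and $D^2=O(\log d)$ on the simplex and the spectrahedron.

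### 2.3 Smoothed maxima and chains

We build our losses on $\mathbb R^\Omega$, where $\Omega$ is a finite set with the uniform measure. On this space $\langle h,x\rangle=\mathbb E[hx]$ and $\|x\|_p=(\mathbb E|x|^p)^{1/p}$, and the dual norm is $\|\cdot\|_q$. We allow $(p,q)=(1,\infty)$. Coefficient vectors $y$ carry the usual unnormalized norms.

Consider a finite family of affine *pieces* $P(x)=\langle Wy_P,x\rangle+c_P$, where $W$ is a linear map into $\mathbb R^\Omega$. Let $\Psi\ge0$ be convex and differentiable, with

$$(\nabla\Psi(y)-\nabla\Psi(y'))\cdot(y-y')\ge\|W(y-y')\|_q^2/H.\tag{1}$$

For $\kappa>0$, the *smoothed maximum* of the family is

$$f(x)=\max_w\Big\{\sum_Pw_PP(x)-\kappa\Psi\Big(\sum_Pw_Py_P\Big)\Big\},$$

where $w$ ranges over probability vectors. Let $\Gamma(P,P')$ be the maximum of $\nabla\Psi(y)\cdot(y_{P'}-y_P)$ over $y$ in the convex hull of the coefficient vectors. A piece $P$ is *dominated* at $x$ if $P'(x)-P(x)>\kappa\Gamma(P,P')$ for some piece $P'$.

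**Lemma 3.** *The function $f$ is convex and $(H/\kappa)$-smooth, and $\nabla f(x)$ is a convex combination of the $Wy_P$. It satisfies*

$$\max_P\{P(x)-\kappa\Psi(y_P)\}\le f(x)\le\max_PP(x).$$

*Deleting pieces that are dominated at $x$ changes neither $f(x)$ nor $\nabla f(x)$.*

Next fix $\sigma$-algebras $\mathcal G_0\subseteq\dots\subseteq\mathcal G_T$ on $\Omega$, a finite set of *tests* $\mathcal H\subset\mathbb R^\Omega$, and a tolerance $\eta>0$. A point $x$ in the unit ball is *$t$-regular* if $|\langle h,x-\mathbb E[x|\mathcal G_t]\rangle|\le\eta$ for all $h\in\mathcal H$.

**Definition (chain).** A function $\Phi$ is a chain if for each $t<T$ there is a differentiable $\Phi_{t+1}$, depending on $x$ only through $\mathbb E[x|\mathcal G_{t+1}]$, that has the same value and gradient as $\Phi$ at every $t$-regular point.

**Definition (hiding map).** Let $\Pi$ be a random linear map of norm at most $1$ from the ambient space of $\mathcal X$ to $\mathbb R^\Omega$, where $\mathcal X$ lies in the unit ball. Put $\Pi_tv=\mathbb E[\Pi v|\mathcal G_t]$, with the conditional expectation taken on $\Omega$. The map is $\zeta$-hiding if for all $t$, $h$ and $v\in\mathcal X$,

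$$\mathbb E_\Pi\big[\langle h,\Pi v-\Pi_tv\rangle^2\,\big|\,\Pi_t\big]\le\zeta\|h\|_\infty^2.$$

**Lemma 4.** *Let $\Phi$ be a chain and let $\Pi$ be $\zeta$-hiding. If $v$ is the output of a $T$-query algorithm run on $\Phi\circ\Pi$, then $\Pi v$ is $T$-regular with probability at least $1-(T+1)\zeta\eta^{-2}\sum_{h\in\mathcal H}\|h\|_\infty^2$.*

Both lemmas follow from standard arguments, given in Appendix A.

## 3 Lower bound in $\ell_p$ geometry

In this section $\mathcal X$ is the unit ball of $\ell_p^d$, with $1<p\le2$. Set

$$J=T+1,\qquad m=\lceil\log_2(nqT)\rceil+20,\qquad N=\lfloor q/m\rfloor,\qquad K=4^{m-2},\qquad\nu=1+1/m.$$

We assume that

$$N\ge10^8m^2J.\tag{2}$$

When (2) fails, optimization alone is hard enough (Appendix A.3). Set further

$$\tau=\frac1{100m},\qquad\delta=\frac\tau{10J},\qquad\rho=\frac{100J}{N\tau},\qquad\kappa=\min\Big\{\frac\tau{100},\frac\delta{20\rho}\Big\},\qquad\lambda=\frac\kappa{20m^3}.$$

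Then $\rho\le\tau/100$, $J/N=\rho\tau/100$, $n/K\le\tau/100$ and $2n/\sqrt K\le10^{-3}$. For $k\in[m]$ let $\alpha_k=\pi2^{k-m-1}$ and $s_k=\sin\alpha_k$. These satisfy $s_1^2\le1/K$, $s_k\le s_{k+1}\le2s_k$ and $s_m=1$.

**The features.** Let $I=[100n^2]$ be a set of labels, and let $\mathcal R$ be the family of its $n$-element subsets. A point of $\Omega$ consists of the following independent uniform variables:

- signs $c_1,\dots,c_{K-n}$, and a sign $e_z$ for each $z\in I$;
- angles $\varphi_{k,j}$ for $k\in[m]$, $j\in[N]$, ranging over the multiples of $\alpha_1$ modulo $2\pi$;
- signs $\sigma^r_{k,j}$ for $k\in[m]$, $j\in[J]$, $r\in\mathcal R$.

For $r\in\mathcal R$ and $k\in[m]$ define

$$b^r_{k,j}=\begin{cases}\cos(\varphi_{k,j}+\alpha_k\sigma^r_{k,j})&j\le J,\\\cos\varphi_{k,j}&j>J,\end{cases}\qquad A^r_k=\frac1N\sum_{j=1}^Nb^r_{k,j},$$

and let

$$V_z=\frac{\sum_ic_i+ne_z}{\sqrt{qK}},\qquad A_0^r=\frac1n\sum_{z\in r}V_z=\frac{\sum_ic_i+\sum_{z\in r}e_z}{\sqrt{qK}}.$$

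**The loss.** Let $f$ be the smoothed maximum of the zero piece and the following pieces, for all $r\in\mathcal R$ and $j\in[J]$:

$$\begin{aligned}L_0^r(x)&=\langle A_0^r-A_1^r,x\rangle-2\tau,\\L^r_{k,j}(x)&=\langle A_k^r-A_{k+1}^r+\rho b^r_{k,j},x\rangle-\rho j\delta-2\tau&&(1\le k<m),\\M^r_{k,j}(x)&=-\langle A_k^r+\rho b^r_{k,j},x\rangle-\rho j\delta-\tau&&(1\le k\le m).\end{aligned}$$

We call $k$ the *stage* of a piece, and $L_0^r$ has stage $0$. Let $g_z$ be the smoothed maximum of the zero piece and the pieces $\langle b^r_{m,J},x\rangle-\tau$ with $z\notin r$. The loss on $\mathbb R^\Omega$ is

$$\hat\ell(x;z)=\lambda\big(-\langle V_z,x\rangle+mf(x)+g_z(x)\big).$$

It remains to specify $W$ and $\Psi$. For $j\le J$ put $\bar b_{k,j}=\cos\alpha_k\cos\varphi_{k,j}$ and $\xi^r_{k,j}=-\sigma^r_{k,j}\sin\varphi_{k,j}$. Then

$$b^r_{k,j}=\bar b_{k,j}+s_k\xi^r_{k,j},\qquad A_k^r=\bar A_k+\frac{s_k}N\sum_{j\le J}\xi^r_{k,j},$$

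where $\bar A_k$ does not depend on $r$. The map $W$ forms linear combinations of the following *blocks* of functions:

- block $0$, consisting of the $c_i$ and the $e_z$;
- the block $\{\bar A_k\}_k$ and the block $\{\bar b_{k,j}\}_{k,j}$;
- for each $k\in[m]$, the *noise block* $\{\xi^r_{k,j}\}_{j,r}$.

The displayed expansions define the coefficient vectors $y_P$. In $g_z$ we use $b^r_{m,J}=\xi^r_{m,J}$. Finally,

$$\Psi(y)=\frac q2\|y_0\|_2^2+\frac12\sum_{B\ne0}\|y_B\|_\nu^2.$$

**The idea.** On a sample with label set $r$, the linear term rewards correlation with $A_0^r$. The pieces $L$ pass this demand along to $A_1^r,\dots,A_m^r$. The features of different samples nearly coincide at stage $1$, while at stage $m$ the first $J$ of them are uncorrelated. An algorithm that sees only the pieces of its own sample therefore ends at a point that identifies the sample, and $g_z$ penalizes this on fresh examples.

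The other pieces stay hidden for the following reason. A point built from the features of $r$ correlates slightly better with $b^r_{k,j}$ than with $b^{r'}_{k,j}$. This gives the piece of $r$ an advantage of order $\rho\tau s_k^2$. The term $-A_{k+1}$ works the other way, but only $J$ of its $N$ summands depend on $r$, so it costs at most $s_{k+1}^2J/N$. Ignoring logarithms, a weight $\rho\approx T/q$ thus lets the angle double at every stage. Keeping one feature hidden for $T$ queries then takes curvature $\rho T\approx T^2/q$.

**Theorem 5.** *There is a universal $c>0$ with the following property. Let $1<p\le2$ and $n,T\ge1$, and put*

$$\epsilon=\frac{c\,\min\{1,q/T^2\}}{\log^6(2nqT)}.$$

*There are a dimension $d$, a finite set $\mathcal Z$ and a standard loss on the unit ball of $\ell_p^d$ such that every $T$-query algorithm $A$ satisfies:*

1. *For some distribution on $\mathcal Z$, we have $\mathbb EF(A(S))-\min_{\mathcal X}F\ge\epsilon$.*
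2. *If the optimization error of $A$ is at most $\epsilon$, then $A$ is not $1/10$-uniformly stable.*

We first check that the loss is standard.

**Lemma 6.** *Let $h_i$ be functions bounded by $1$ whose joint law is unchanged when any one of them is negated. Then $\|\sum_iy_ih_i\|_q\le\min\{\sqrt q\|y\|_2,\,4\|y\|_\nu\}$.*

*Proof.* The first bound is Khintchine's inequality, applied conditionally on the $|h_i|$. For the second, let $\|y\|_\nu=1$. The entries larger than $q^{-1/\nu}$ in absolute value have $\ell_1$ norm at most $q^{1-1/\nu}$. The remaining entries have $\ell_2$ norm at most $q^{1/2-1/\nu}$. The total is at most $2q^{1-1/\nu}=2q^{1/(m+1)}\le4$. ∎

**Lemma 7.** *The loss $\hat\ell$ is standard with respect to $\|\cdot\|_p$.*

*Proof.* Every block satisfies the hypothesis of Lemma 6. By Cauchy–Schwarz,

$$\|Wy\|_q^2\le\Big(\sqrt q\|y_0\|_2+4\sum_{B\neq0}\|y_B\|_\nu\Big)^2\le\big(1+16m(m+2)\big)\Big(q\|y_0\|_2^2+\frac1m\sum_{B\ne0}\|y_B\|_\nu^2\Big).$$

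So (1) holds with $H=18m^2$. By Lemma 3, the loss is convex with smoothness at most $\lambda(m+1)18m^2/\kappa\le1$. We have $\|A_0^r\|_q\le1$ and $\|V_z-A_0^r\|_\infty\le10^{-3}$. Hence the gradient has norm at most $\lambda(3m+3)\le1$. ∎

For the next two lemmas fix $r\in\mathcal R$, and let

$$\mathcal G_t=\sigma\big(A_0^r,\dots,A_m^r,\ b^r_{k,j}:k\in[m],\,j\le t\big).$$

For a point $x$, write $a_k=\langle A_k^r,x\rangle$ and $u_{k,j}=\langle b^r_{k,j},x\rangle$. On the unit ball these numbers lie in $[-1,1]$.

**Lemma 8.** *Let $t\le T$, let $x$ be $\mathcal G_t$-measurable with $\|x\|_p\le1$, and let $r'\ne r$. For $k\in[m]$ and $j\in[J]$:*

1. $|u_{k,J}-a_k|\le2J/N$, *and* $u_{k,j}=u_{k,J}$ *if* $j>t$.
2. $\langle b^{r'}_{k,j},x\rangle=(1-s_k^2)u_{k,j}$. *Consequently* $|\langle A_k^r-A_k^{r'},x\rangle|\le s_k^2J/N$.
3. $\langle A_0^r-A_0^{r'},x\rangle=a_0|r\setminus r'|/K$.

*Proof.* Let $\psi_{k,j}$ be the argument of the cosine in $b^r_{k,j}$. These angles are i.i.d. uniform and independent of all the signs, including the $\sigma^r_{k,j}$. The function $x$ depends only on them and on $A_0^r$.

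Permuting $\psi_{k,t+1},\dots,\psi_{k,N}$ leaves $x$ unchanged. So $u_{k,t+1}=\dots=u_{k,N}$. Since $a_k$ is the average of all the $u_{k,j}$, the first claim follows.

We have $b^{r'}_{k,j}=\cos(\psi_{k,j}+\alpha_k(\sigma^{r'}_{k,j}-\sigma^r_{k,j}))$. Averaging over the two signs gives $\cos^2\alpha_k\cos\psi_{k,j}$, which proves the second claim.

By symmetry, each of the $K$ terms of $A_0^r$ contributes $a_0/K$ to $a_0$. A sign $e_z$ with $z\notin r$ is independent of $x$. This proves the third claim. ∎

Call a piece of $f$ *$t$-visible* if it is zero, or $L_0^r$, or one of $L^r_{k,j},M^r_{k,j}$ with $j\le t$. Its linear part is then $\mathcal G_t$-measurable. Let $\Delta=\kappa\rho^2s_1^2$. The next lemma is the core of the proof.

**Lemma 9.** *Let $t<T$, and let $x$ be $\mathcal G_t$-measurable with $\|x\|_p\le1$. For every piece $P$ of $f$ that is not $(t+1)$-visible, there is a piece $P'$ with $P'(x)-P(x)>\kappa\Gamma(P,P')+\Delta$.*

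*Proof.* We first bound $\Gamma$. Every piece of $f$ has coefficients of $\ell_1$ norm at most $2$ on the block $\{\bar A_k\}$, at most $\rho$ on the block $\{\bar b_{k,j}\}$, and at most $2\rho s_k$ on noise block $k$. A piece of stage $k$ meets no noise blocks other than $k$ and $k+1$.

A block with $\ell_1$ bound $\mu$ contributes at most $2\mu^2$ to $\Gamma(P,P')$, and contributes nothing if the two pieces agree on it. On block $0$ all coefficients are $0$ or $1/\sqrt{qK}$. That block therefore contributes at most $1/K$ for each sign that appears in $P'$ but not in $P$.

Suppose the lemma fails for $P$. Adding these contributions and $\Delta$, we get for every $P'$

$$P'(x)-P(x)\le\begin{cases}10\kappa&\text{always},&\text{(a)}\\19\kappa\rho^2&\text{if }P,P'\text{ have the same letter and stage }k\ge1,&\text{(b)}\\41\kappa\rho^2s_k^2&\text{if they also have the same }j,&\text{(c)}\\2\kappa|r\setminus r'|/K&\text{if }P=L_0^{r'},\ P'=L_0^r,\ r'\neq r.&\text{(d)}\end{cases}$$

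Note that $19\kappa\rho^2<\rho\delta$.

*Step 1: $P$ belongs to another sample.* If $P$ has superscript $r$, then its index $j$ is at least $t+2$. By Lemma 8, replacing $j$ by $t+1$ raises the value by at least $\rho\delta$, contrary to (b). So $P$ has a superscript $r'\ne r$. Let $k$ be its stage, and put $\theta=1$ for the letter $L$ and $\theta=-1$ for $M$.

*Step 2: $\theta a_k\ge0.82\tau$.* By Lemma 8, every piece $L$ of stage $i$ has value within $\tau/25$ of $a_i-a_{i+1}-2\tau$. Every piece $M$ of stage $i$ has value within $\tau/25$ of $-a_i-\tau$. If $\theta=1$, apply (a) with a piece $M$ of stage $k+1$. If $\theta=-1$, apply it with the zero piece. In both cases

$$\theta a_k\ge\tau-2\tau/25-10\kappa\ge0.82\tau.$$

*Step 3: $k\neq0$.* If $k=0$, then Lemma 8 and $s_1^2\le1/K$ give

$$L_0^r(x)-L_0^{r'}(x)\ge0.82\tau\frac{|r\setminus r'|}K-s_1^2\frac JN\ge0.8\tau\frac{|r\setminus r'|}K,$$

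contrary to (d).

*Step 4: $\theta u_{k,j}\ge\tau/2$.* Let $P'$ have the letter and stage of $P$, with superscript $r$ and index $J$. The terms $A$ change by at most $2J/N=\rho\tau/50$. By Lemma 8 and (b),

$$\rho\big(\theta u_{k,J}-(1-s_k^2)\theta u_{k,j}-J\delta-\tau/50\big)\le P'(x)-P(x)<\rho\delta.$$

Here $\theta u_{k,J}\ge0.8\tau$ by Step 2, while $J\delta=\tau/10$ and $\delta\le\tau/20$. Hence $(1-s_k^2)\theta u_{k,j}\ge\tau/2$, and so $\theta u_{k,j}\ge\tau/2$.

*Step 5: contradiction.* Let $P'$ be $P$ with $r'$ replaced by $r$. By Lemma 8 and $s_{k+1}\le2s_k$, the terms $A$ change by at most $5s_k^2J/N$. Thus

$$P'(x)-P(x)\ge\rho s_k^2\theta u_{k,j}-5s_k^2J/N\ge0.45\,\rho\tau s_k^2,$$

contrary to (c). ∎

We now compare an arbitrary point with a point that is good for every example.

**Lemma 10.** *There is $x^\circ$ in the unit ball with $\hat\ell(x^\circ;z)\le-0.18\lambda$ for all $z$. Moreover, for all $r$, all $z$ and all $x$ in the unit ball,*

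$$\hat\ell(x;z)\ge\lambda\big(-\langle A_m^r,x\rangle-0.022+g_z(x)\big).\tag{3}$$

*Proof.* Let $a^\circ=(N-J)/(2N)\in[0.49,0.5]$ and $\beta=a^\circ\sqrt{qK}/(K-n)\le1$. Consider the probability density

$$\chi=\prod_i(1+\beta c_i)\prod_{k\in[m],\,j>J}(1+\cos\varphi_{k,j}).$$

It satisfies $\mathbb E\chi^2\le\exp(\beta^2(K-n)+mN/2)\le e^q$. Jensen's inequality under the density $\chi$ gives $\mathbb E\chi^p\le(\mathbb E\chi^2)^{p-1}$, so $\|\chi\|_p\le e$. Put $x^\circ=\chi/e$.

Every $A_k^r$ and every $V_z$ has inner product $a^\circ/e\ge0.18$ with $x^\circ$. Every $b^r_{k,j}$ with $j\le J$ has inner product $0$. So all pieces are nonpositive at $x^\circ$, and the first claim follows from Lemma 3.

Each piece of $f$ has $\Psi(y_P)\le3$. Applying Lemma 3 to $L_0^r,L^r_{1,1},\dots,L^r_{m-1,1}$ and summing gives

$$mf(x)\ge\langle A_0^r-A_m^r,x\rangle-m(2\tau+2\rho+3\kappa)\ge\langle A_0^r-A_m^r,x\rangle-0.021.$$

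Together with $\|V_z-A_0^r\|_\infty\le10^{-3}$, this gives (3). ∎

**Lemma 11.** *If $|\Omega|$ divides $d$, there is a finitely supported random map $\Pi:\ell_p^d\to\mathbb R^\Omega$ that sends the unit ball onto the unit ball and is $2d^{-2/q}$-hiding for every filtration.*

*Proof.* Let $(\omega_1,\dots,\omega_d)$ be a uniformly random sequence containing each point of $\Omega$ equally often. Let $(\Pi v)(\omega)$ be $d^{1/p}$ times the average of the $v_i$ with $\omega_i=\omega$. Then $\|\Pi v\|_p\le\|v\|_p$ by Jensen's inequality. Any $x$ is the image of the vector $v_i=d^{-1/p}x(\omega_i)$, which has the same norm.

Knowing $\Pi_t$ means knowing which cell of $\mathcal G_t$ contains each $\omega_i$. Given this, the arrangements within the cells are independent and uniform. With $\tilde h=h-\mathbb E[h|\mathcal G_t]$,

$$\langle h,\Pi v-\Pi_tv\rangle=d^{-1/q}\sum_iv_i\tilde h(\omega_i).$$

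Consider a cell with $d'\ge2$ indices. The variables $\tilde h(\omega_i)$ have mean zero, a common variance $s^2\le\|h\|_\infty^2$, and covariances $-s^2/(d'-1)$. Their covariance matrix has norm at most $2s^2$. A cell with one index contributes nothing. Since $\|v\|_2\le\|v\|_p\le1$, the claim follows. ∎

*Proof of Theorem 5, assuming (2).* The parameters give $\lambda=\Omega(\min\{1,q/T^2\}/m^6)$. We choose $c$ so that $\epsilon\le\lambda/100$.

*The empirical risk is a chain.* Fix $r\in\mathcal R$ and its filtration, and let

$$\Phi^r(x)=\frac1n\sum_{z\in r}\hat\ell(x;z)=\lambda\Big(-\langle A_0^r,x\rangle+mf(x)+\frac1n\sum_{z\in r}g_z(x)\Big).$$

Take $\eta=\Delta/2$. As tests take the linear parts of all pieces of $f$, together with all $A_m^{r'}$ and $b^{r'}_{m,J}$ for $r'\in\mathcal R$.

Let $x$ be $t$-regular with $t<T$. Lemma 9, applied to $\mathbb E[x|\mathcal G_t]$, shows that all pieces of $f$ that are not $(t+1)$-visible are dominated at $x$. For $z\in r$, every nonzero piece of $g_z$ has a superscript $r'\ne r$. By Lemma 8 and $s_m=1$, its value at $x$ is at most $\eta-\tau$. In this family $\Gamma\le2$, so the zero piece dominates it.

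By Lemma 3, $\Phi^r$ is a chain: $\Phi_{t+1}$ is obtained by dropping the $g_z$ and keeping the $(t+1)$-visible pieces of $f$.

*The instance.* Take $\Pi$ from Lemma 11. Choose $d$ so large that the probability in Lemma 4 is at least $0.99$ for every $r$. The set $\mathcal Z$ consists of examples $(\Pi,z)$ with loss $\hat\ell(\Pi v;z)$, and examples $(\Pi,r)$ with the linear loss $\langle b^r_{m,J},\Pi v\rangle$. All these losses are standard.

Draw $\Pi$, run $A$ on a sample $((\Pi,z))_{z\in r}$, and let $x=\Pi A(S)$. With probability at least $0.99$ the point $x$ is $T$-regular. In that case Lemma 8 gives

$$\langle b^r_{m,J},x\rangle\ge\langle A_m^r,x\rangle-0.001,\qquad|\langle b^{r'}_{m,J},x\rangle|\le0.001\quad(r'\ne r).\tag{4}$$

*Excess risk.* Let $\mathcal D_\Pi$ be uniform on $\{(\Pi,z):z\in I\}$. With probability at least $0.99$ the $n$ labels are distinct and form a set $r$. Suppose that (4) also holds.

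For $z\notin r$, Lemma 3 gives $g_z(x)\ge\langle A_m^r,x\rangle-0.002$, so $\hat\ell(x;z)\ge-0.024\lambda$ by (3). For $z\in r$ we use $g_z\ge0$, which gives $\hat\ell(x;z)\ge-1.022\lambda$. These labels have total probability at most $0.01$. Hence $F(A(S))\ge-0.04\lambda$, whereas $\min F\le-0.18\lambda$ by Lemma 10.

Excess risk is nonnegative, so its expectation is at least $0.98\cdot0.14\lambda>\epsilon$. Some fixed $\Pi$ attains this bound.

*Stability.* Fix sets $r,r'$ that differ in one label, and let $S,S'$ be the corresponding neighboring samples. Write $x=\Pi A(S)$ and $x'=\Pi A(S')$. If the optimization error is at most $\lambda/100$, then $\mathbb E\Phi^r(x)\le-0.17\lambda$. By (3), $\mathbb E\langle A_m^r,x\rangle\ge0.148$. Applying (4) to each run gives

$$\mathbb E\langle b^r_{m,J},x\rangle\ge0.148-0.001-0.02,\qquad\mathbb E\langle b^r_{m,J},x'\rangle\le0.001+0.01.$$

The difference exceeds $1/10$. So for some $\Pi$, stability fails at the example $(\Pi,r)$. ∎

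## 4 Lower bounds for the spectrahedron and the simplex

The spectrahedron is the set of real positive semidefinite $d\times d$ matrices of trace $1$, with the trace norm. The simplex in $\mathbb R^d$ carries the $\ell_1$ norm.

An algorithm on the simplex is *symmetric* if each query, and the output, gives equal weight to any two coordinates on which all earlier gradients agree. Entropic Mirror Descent is symmetric, as are its accelerated and regularized variants. So is Frank–Wolfe when it averages over ties.

For a stability bound we need only two samples. This makes $\Omega$ small enough to embed in dimension $d$.

**Theorem 12.** *There are universal $c,C>0$ with the following property. Let $d=2^\Lambda$ for an integer $\Lambda\ge2$, let $m=\lceil\log_2(n\Lambda T)\rceil+20$, and assume $\Lambda\ge Cm^4T$. There is a standard loss on the spectrahedron for which no $1/10$-uniformly stable $T$-query algorithm has optimization error at most*

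$$c\,\min\{1,\Lambda/T^2\}/m^7.$$

*The same holds on the simplex for symmetric algorithms.*

The following lemma replaces Lemma 11.

**Lemma 13.** *If $|\Omega|$ divides $d$, there is a random map $\Pi$ into $(\mathbb R^\Omega,\|\cdot\|_1)$ that sends the spectrahedron onto the probability densities and is $(2|\Omega|/d)$-hiding for every filtration.*

*Proof.* Split $\mathbb R^d$ uniformly at random into $|\Omega|$ orthogonal subspaces of equal dimension, with projections $E_\omega$. Put $(\Pi v)(\omega)=|\Omega|\operatorname{tr}(E_\omega v)$. This map has norm at most $1$, and a density $x$ is the image of $\sum_\omega x(\omega)E_\omega/d$.

Knowing $\Pi_t$ means knowing the sum of the $E_\omega$ over each cell of $\mathcal G_t$. With $\tilde h=h-\mathbb E[h|\mathcal G_t]$ and $Q=\sum_\omega\tilde h(\omega)E_\omega$, we have $\langle h,\Pi v-\Pi_tv\rangle=\operatorname{tr}(Qv)$. Given $\Pi_t$, the matrix $Q$ is block diagonal. Each block $Q'$ is a uniformly rotated traceless matrix of some order $d'\ge d/|\Omega|$. For a fixed unit vector $u$ in that block,

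$$\mathbb E(u^\top Q'u)^2=\frac{2\operatorname{tr}(Q'^2)}{d'(d'+2)}\le\frac{2\|h\|_\infty^2}{d'}.$$

Diagonalizing the diagonal blocks of $v$ expresses $\operatorname{tr}(Qv)$ as a convex combination of such quadratic forms. Jensen's inequality completes the proof. ∎

*Proof of Theorem 12.* We use the construction of Section 3 with $(p,q)=(1,\infty)$, the present $m$, and $N=\lfloor\Lambda/(4m^2)\rfloor$. For large $C$, condition (2) holds, and $\lambda=\Omega(\min\{1,\Lambda/T^2\}/m^7)$. Let $\mathcal R=\{r,r'\}$ consist of two symbols. Delete the signs $c_i,e_z$, the functions $A_0^r,A_0^{r'}$, the pieces of stage $0$, and the $g_z$. Then

$$|\Omega|=2^{(m+1)mN+2mJ}\le2^{2m^2N}\le\sqrt d,$$

and $|\Omega|$ divides $d$.

*The loss.* Every block has at most $\Lambda\le2^m$ elements, each bounded by $1$. So $\|\sum_iy_ih_i\|_\infty\le\|y\|_1\le2\|y\|_\nu$. This replaces Lemma 6, and (1) again holds with $H=18m^2$. Define

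$$\Phi^r(x)=\lambda\big(-\langle A_1^r,x\rangle+mf(x)\big),$$

and define $\Phi^{r'}$ likewise. For each $\Pi$ we use three examples, whose losses are the following functions of $x=\Pi v$:

$$\Phi^r(x),\qquad\Phi^r(x)+n\lambda\langle A_1^r-A_1^{r'},x\rangle,\qquad\langle b^r_{m,J},x\rangle.$$

These are standard, since $\|A_1^r-A_1^{r'}\|_\infty\le2s_1\le1/n$. Let $S$ consist of $n$ copies of the first example, and let $S'$ replace one copy by the second. The empirical risks are $\Phi^r\circ\Pi$ and $\Phi^{r'}\circ\Pi$.

*The lemmas carry over.* The first two parts of Lemma 8 use only $|u_{k,j}|\le1$ and symmetry. For pieces of stage $k\ge1$, the proof of Lemma 9 never refers to stage $0$. So $\Phi^r$ and $\Phi^{r'}$ are chains, with the tests and tolerance used before. The telescoping sum of Lemma 10, started at stage $1$ and combined with $f\ge0$, gives

$$\Phi^r(x)\ge-\lambda\big(\langle A_m^r,x\rangle+0.022\big).$$

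At the density $\prod_{k,\,j>J}(1+\cos\varphi_{k,j})$ we have $\Phi^r\le-0.49\lambda$. The stability argument for Theorem 5 therefore applies once each output is $T$-regular with probability at least $0.99$.

*The spectrahedron.* We have $\kappa\rho=\min\{J/N,\delta/20\}\ge1/N$, $\rho\ge1/N$, $N\le2^m$ and $s_1\ge2^{-m}$. So $\Delta\ge16^{-m}$. There are at most $2^m$ tests, each bounded by $3$. By Lemmas 4 and 13, the failure probability is at most $2^{O(m)}2^{-\Lambda/2}$. This is below $0.01$ for large $C$.

*The simplex.* Fix $\omega_1,\dots,\omega_d$ containing each point of $\Omega$ equally often, and put $(\Pi v)(\omega)=|\Omega|\sum_{i:\omega_i=\omega}v_i$. Suppose that the $i$th entry of each of the first $t$ gradients is a $\mathcal G_t$-measurable function of $\omega_i$. By symmetry, so is the $i$th entry of $v_{t+1}$. Then $\Pi v_{t+1}$ is $\mathcal G_t$-measurable, and hence $t$-regular. If $t<T$, the chain property makes the next gradient $\mathcal G_{t+1}$-measurable. By induction, the output is always $T$-regular. ∎

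## A Missing Proofs

### A.1 Proof of Lemma 3

The function $f$ is a maximum of affine functions, so it is convex. If $w$ is a maximizer at $x$ and $y=\sum_Pw_Py_P$, then $Wy$ is a subgradient at $x$. Let $w',y'$ correspond in the same way to $x'$. Adding the two first-order optimality conditions gives

$$\kappa(\nabla\Psi(y)-\nabla\Psi(y'))\cdot(y-y')\le\langle W(y-y'),x-x'\rangle.$$

By (1), $\|Wy-Wy'\|_q\le(H/\kappa)\|x-x'\|_p$. Hence $f$ is differentiable and $(H/\kappa)$-smooth, with $\nabla f(x)=Wy$ for every maximizer. The bounds on $f(x)$ follow by taking $w$ to be a point mass and by using $\Psi\ge0$.

If $P'$ dominates $P$ at $x$, then moving weight from $P$ to $P'$ has a positive directional derivative. So every maximizer has $w_P=0$, and it remains a maximizer after the dominated pieces are deleted. ∎

### A.2 Proof of Lemma 4

Consider a simulated run, with the same random bits, in which query $t$ is answered using $\Phi_t\circ\Pi$. This function is determined by $\Pi_t$, and so are the earlier ones. The simulated point $v_{t+1}$ therefore depends only on $\Pi_t$ and the random bits.

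By Chebyshev's inequality and a union bound, with the stated probability $\Pi v_{t+1}$ is $t$-regular for all $0\le t\le T$. On this event every simulated answer is the true answer at that point. By induction the two runs coincide. ∎

### A.3 Proof of Theorem 5 when (2) fails

In this case $q=O(m^3J)$. We follow the classical argument of Guzmán and Nemirovski (2015), keeping track of $q$.

Let $\Omega=\{\pm1\}^J$ with coordinates $c_j$, and let $\mathcal G_t=\sigma(c_1,\dots,c_t)$. Put $\beta=\min\{1,\sqrt{q/J}\}$, $\delta=\beta/(20J)$ and $\kappa=\delta/4$. Let $f$ be the smoothed maximum of the pieces $P_j(x)=-\langle c_j,x\rangle-j\delta$ for $j\in[J]$, with $Wy=\sum_jy_jc_j$ and $\Psi=\frac12\|\cdot\|_\nu^2$. By Lemma 6, (1) holds with $H=16m$. Thus $\kappa f/(16m)$ is standard, and $\Gamma\le2$.

Use the tests $c_j$ and the tolerance $\eta=\delta/8$. At a $t$-regular point, $P_{t+1}$ exceeds every later piece by at least $3\delta/4>2\kappa$. So $f$ is a chain. At a $T$-regular point, $f\ge P_J-\kappa/2\ge-2J\delta=-\beta/10$. As in Lemma 10, the point $x^\circ=e^{-1}\prod_j(1+\beta c_j)$ lies in the unit ball, and $f(x^\circ)\le-\beta/e$.

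Let the examples be the maps $\Pi$ of Lemma 11, with loss $\kappa f(\Pi v)/(16m)$ and $d$ large. By Lemma 4, for some $\Pi$ the sample consisting of $n$ copies of $\Pi$ has expected optimization error

$$\Omega\Big(\frac{\kappa\beta}m\Big)=\Omega\Big(\frac{\min\{J,q\}}{mJ^2}\Big)=\Omega\Big(\frac q{m^4T^2}\Big).$$

For small $c$ this exceeds $\epsilon$. The first claim holds for the point mass at $\Pi$. The second holds because no algorithm has optimization error at most $\epsilon$. ∎
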